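# Stable Koopman Embeddings on Large Sets: The Trade-off Between Dimension and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth contracting diffeomorphism can be linearized on any invariant compact set without adding coordinates. We determine how many coordinates are needed if the linearization must also be well conditioned. We consider $C^1$ observables for discrete-time systems on $\mathbb R^n$ whose Jacobians have singular values in a fixed interval $[\sigma,\rho]$, with $0<\sigma<\rho<1$. The domain is a ball of radius $R$, in units for which a local linearization is close to the identity on the unit ball. For every bound $\kappa\ge 3/\sqrt{1-\rho}$ on the distortion, we find the worst-case dimension up to factors depending only on $\sigma$ and $\rho$. Let $\gamma=\log(\rho/\sigma)/\log(1/\rho)$. For large $R$, the dimension has order $n\log R$ when $\kappa\le R^{\theta\gamma}$ with $\theta<1$ fixed, and order $n$ when $\kappa\ge R^\gamma$. The lower bound comes from linear systems with smoothly saturated feedback, which have no global finite-dimensional embedding of bounded distortion. At bounded distortion, the order $n\log R$ persists for bi-Lipschitz observables with a fixed simulation error.

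## I. Introduction

A Koopman model represents a nonlinear system by a linear one, acting on a vector of $N$ observables. The choice of $N$ is a basic design decision. Conditioning matters as well: the ratio between the largest and smallest gains of the embedding controls how errors pass between the state and the observables.

Fan, Yi, Rye, Shi and Manchester [1] relate stable Koopman models to contraction [4], following the continuous-time results of [3]. An embedding $\phi$ into a stable linear system with Lyapunov matrix $P$ yields the contraction metric $D\phi^\top P\,D\phi$. Their converse states that an invertible contracting system has such an embedding, with $N=n$, on every invariant compact set, however large. From this, [2, Remark 8] concludes that extra coordinates are not needed in theory. We ask how far the converse can be improved. Can compactness be removed by allowing $N>n$? If not, how do the dimension and the conditioning depend on the size of the set?

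The closest earlier results concern existence and regularity. Hartman [5] proved local $C^1$ linearizability of contractions. Linearizations and eigenfunctions on the whole basin are studied in [6], [7], and the effect of resonances on smoothness in [8]. Embeddings into higher dimensions are characterized in [9], and multiple limit sets are shown to obstruct them in [10]. These obstructions are absent from our examples, which are globally and smoothly conjugate to linear maps. On the quantitative side, [11] gives entropy-based lower bounds on dictionary size for measure-preserving systems, [12] bounds approximation errors from above, and [13] studies the conditioning of delay coordinates for linear systems. We know of no earlier lower bound relating dimension, conditioning and domain size for autonomous contracting systems.

Our contributions concern the class in Definition 2.

- **C1** We determine the worst-case dimension of a stable $C^1$ Koopman embedding, up to constants, jointly in $n$, the radius $R$ and the distortion $\kappa\ge3/\sqrt{1-\rho}$; see Theorem 1.
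- **C2** We give explicit systems for which, at any fixed $N$, the distortion grows at least as a power of $R$; see Theorem 2. Hence compactness cannot be removed from the converse in [1], even by lifting. Theorem 4 gives a continuous-time counterpart for $n\ge2$.
- **C3** For bi-Lipschitz observables of fixed distortion $\kappa\ge1/\sqrt{1-\rho}$ and uniform simulation error $\varepsilon\in[1/R,R]$, we show that the worst-case dimension has order $n(1+\log(R/\varepsilon))$; see Theorem 3.

Section II sets up the problem. Section III states the main theorem and proves its lower bound, and Section IV constructs matching models. Section V treats simulation error, and Section VI continuous time.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $Y^\dagger$ for the pseudoinverse, and $B_R$ for the closed ball of radius $R$ about the origin. The iterates of $f$ are $f^t$. Fix $0<\sigma<\rho<1$. The letters $c,C$ denote positive constants that depend only on $\sigma,\rho$ and may change between occurrences. For $R>1$ put

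$$
b=\frac\rho\sigma,\qquad \gamma=\frac{\log b}{\log(1/\rho)},\qquad T=\frac{\log R}{\log(1/\rho)},
$$

so that $b^T=R^\gamma$. We also use

$$
n'=\max\{n-1,1\},\qquad \kappa_0=\frac3{\sqrt{1-\rho}},\qquad c_\rho=1+\frac{\log(4/(1-\rho))}{\log(1/\rho)}.
$$

## II. Problem Definition and Background

Consider the system $x_{t+1}=f(x_t)$ on $\mathbb R^n$, with $f(0)=0$ and $f(B_R)\subset B_R$.

### A. Koopman Embeddings and Their Distortion

**Definition 1.** A *stable Koopman embedding* on $B_R$, of dimension $N$ and distortion at most $\kappa$, consists of a $C^1$ map $\phi:B_R\to\mathbb R^N$ and a matrix $A$ with $\|A\|<1$ such that:

- **K1** $\phi\circ f=A\phi$ on $B_R$.
- **K2** $|v|\le|D\phi(x)v|\le\kappa|v|$ for all $x\in B_R$ and $v\in\mathbb R^n$.

These are conditions D1 and D2 of [1] with the constants recorded. Indeed, suppose that $P\succ0$, $P-A^\top PA\succ0$ and $a_1I\preceq D\phi^\top P\,D\phi\preceq a_2I$. Then $(a_1^{-1/2}P^{1/2}\phi,\;P^{1/2}AP^{-1/2})$ satisfies Definition 1 with $\kappa^2=a_2/a_1$. Conversely, one may take $P=I$. Thus $\kappa^2$ bounds the condition number of the contraction metric that the model provides.

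### B. The Class of Contracting Systems

**Definition 2.** The class $\mathcal F_n$ consists of the $C^1$ diffeomorphisms $f$ of $\mathbb R^n$ with $f(0)=0$ such that:

- **A1** $\sigma|v|\le|Df(x)v|\le\rho|v|$ for all $x,v$.
- **A2** With $F=Df(0)$, there is a $C^1$ map $h:B_1\to\mathbb R^n$ satisfying $h(0)=0$, $h\circ f=Fh$ and $\|Dh-I\|\le1/8$.

Condition A1 says that $f$ contracts the Euclidean metric and is uniformly invertible. It gives $\sigma|x|\le|f(x)|\le\rho|x|$.

For $C^2$ systems, A2 only fixes the unit of length. Hartman's theorem [5] states that a $C^2$ map is $C^1$ conjugate to its linear part near a fixed point whose eigenvalues all have modulus in $(0,1)$. Normalizing the conjugacy by $Dh(0)=I$ and rescaling $x$ gives A2.

Let $N(f,R,\kappa)$ be the least dimension allowed by Definition 1. The quantity to be determined is

$$
N_n(R,\kappa)=\sup_{f\in\mathcal F_n}N(f,R,\kappa).
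$$

By K2, every embedding has $N\ge n$.

## III. Dimension Bounds for Discrete-time Koopman Models

**Theorem 1.** Let $n\ge1$, $R>1$ and $\kappa\ge\kappa_0$. Put

$$
\ell=\gamma\log R,\qquad \Delta=\max\{\ell-\log\kappa,\,0\},\qquad \Psi=\frac{\Delta}{\log(e\ell/\Delta)},
$$

with $\Psi=0$ if $\Delta=0$. Then

$$
c\,n(1+\Psi)\le N_n(R,\kappa)\le C\,n(1+\Psi). \tag{1}
$$

The following table lists three regimes for large $R$.

| Permitted distortion | Order of the worst-case dimension |
|---|---|
| $\kappa_0\le\kappa\le R^{\theta\gamma}$, with $\theta<1$ fixed | $n\log R$ |
| $\kappa=R^\gamma/(\log R)^p$, with $p\ge1$ fixed | $np$ |
| $\kappa\ge R^\gamma$ | $n$ |

In particular, $Cn$ observables achieve distortion $R^\gamma$, and $o(n\log R)$ observables cannot improve the worst-case exponent $\gamma$. We prove the lower bound in this section and the upper bound in the next.

### A. A Linear System with Saturated Feedback

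Choose a smooth function $\varsigma:[0,\infty)\to[0,2]$ with $\varsigma(r)=r$ on $[0,1]$, with $0\le\varsigma'\le1$, and constant on $[2,\infty)$. In any dimension define $\operatorname{sat}(x)=\varsigma(|x|)\,x/|x|$, with $\operatorname{sat}(0)=0$. Its Jacobian is symmetric, with eigenvalues $\varsigma'(|x|)$ and $\varsigma(|x|)/|x|$ in $[0,1]$.

Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. For $\sigma\le\lambda<\rho$ set

$$
f_\lambda(x)=\rho x-(\rho-\lambda)\operatorname{sat}(x)-(\lambda-\sigma)(\operatorname{sat}(s),0). \tag{2}
$$

The Jacobian of $f_\lambda$ is symmetric with spectrum in $[\sigma,\rho]$. Hence $f_\lambda$ is the gradient of a strongly convex function, and is a smooth diffeomorphism. On $B_1$ it equals $(\sigma s,\lambda y)$, so $f_\lambda\in\mathcal F_n$ with $h(x)=x$.

**Theorem 2.** Let $\sigma<\lambda<\rho$ and $R>1$. If a $C^1$ map $\phi:B_R\to\mathbb R^N$ and an arbitrary matrix $A$ satisfy K1 and K2 for $f_\lambda$, then

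$$
\kappa\ \ge\ \frac16\Big(\frac\rho\lambda\Big)^{T-c_\rho}\Big(\frac{\lambda-\sigma}{3\rho}\Big)^{N/n'-1}. \tag{3}
$$

Along the $s$-axis, displacements in $y$ decay at a rate close to $\rho$ for about $T$ steps, and at rate $\lambda$ afterwards. The fast coordinate $s$ forces the model to produce this transient from modes of modulus at most $\sigma$. A determinant then counts the modes required. We isolate this argument so that it also applies to flows.

**Lemma 1.** Let $n\ge2$, $R>1$ and $\sigma<\lambda<\rho$. Let $g:B_R\to B_R$ be $C^1$, with $g(s,y)=(\sigma s,\lambda y)$ on $B_1$. Suppose that an orbit $x_t=(s_t,0)$ tends to $0$ and that

$$
Dg^t(x_0)(0,v)=(0,w_tv),\qquad 0<w_t\le\rho^t .
$$

Let $\omega$ be the eventually constant value of $w_t\lambda^{-t}$. If $(\phi,A)$ satisfies K1 and K2 for $g$, then

$$
\kappa\ge\frac\omega3\Big(\frac{\lambda-\sigma}{3\rho}\Big)^{N/(n-1)-1}.
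$$

*Proof.* Split $\mathbb R^N=\mathcal E\oplus\mathcal E'$ into the spectral subspaces of $A$ for eigenvalues of modulus at most $\sigma$ and greater than $\sigma$, respectively. On $\mathcal E'$ the matrix $A$ is invertible, and its inverse has spectral radius less than $1/\sigma$. Therefore

$$
|A^tv|=O(\sigma^t)\quad\Longrightarrow\quad v\in\mathcal E. \tag{4}
$$

For $(s,y)\in B_1$, conditions K1 and K2 give

$$
|A^t(\phi(s,y)-\phi(0,y))|=|\phi(\sigma^ts,\lambda^ty)-\phi(0,\lambda^ty)|\le\kappa\sigma^t .
$$

So $\phi(s,y)-\phi(0,y)\in\mathcal E$. Put $Y=\partial_y\phi(0)$. Differentiating in $y$ shows that the columns of $\partial_y\phi(s,0)-Y$ lie in $\mathcal E$ for $|s|<1$.

We also have $AY=\lambda Y$, $Y^\dagger Y=I$ and $\|Y^\dagger\|\le1$. Thus $Y$ has $n-1$ independent columns in $\mathcal E'$, and

$$
d:=\dim\mathcal E\le N-(n-1).
$$

Let $V=\partial_y\phi(x_0)$. The chain rule gives $A^tV=w_t\,\partial_y\phi(x_t)$, so $\|A^tV\|\le\kappa\rho^t$. For large $t$, the matrix

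$$
A^t(V-\omega Y)=w_t(\partial_y\phi(x_t)-Y)
$$

has its columns in $\mathcal E$. Since $A$ is invertible on $\mathcal E'$, so does $V-\omega Y$. Let the columns of $J\in\mathbb R^{N\times d}$ be a basis of $\mathcal E$, and write $AJ=JA_0$ and $V=\omega Y+JZ$.

For complex $|z|<1/\rho$ define

$$
W(z)=(1-\lambda z)\sum_{t\ge0}z^tY^\dagger A^tV=\omega I+(1-\lambda z)Y^\dagger J(I-zA_0)^{-1}Z .
$$

By Sylvester's determinant identity,

$$
p(z):=\det(I-zA_0)\det W(z)=\omega^{n-1}\det\!\big(I-zA_0+\omega^{-1}(1-\lambda z)ZY^\dagger J\big).
$$

The last determinant has size $d$ and entries affine in $z$. Hence $p$ extends to a polynomial of degree at most $d$, and

$$
|p(1/\lambda)|=\omega^{n-1}|\det(I-A_0/\lambda)|\ge\omega^{n-1}\Big(\frac{\lambda-\sigma}\lambda\Big)^d .
$$

On the circle $|z|=1/(2\rho)$ we have $\|W(z)\|\le3\kappa$ and $|\det(I-zA_0)|\le(3/2)^d$. The maximum principle, applied to $z^{-d}p(z)$ outside this circle, yields

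$$
|p(1/\lambda)|\le(3\rho/\lambda)^d(3\kappa)^{n-1}.
$$

Comparing the two estimates and using $d\le N-(n-1)$ proves the claim. ∎

*Proof of Theorem 2.* Let $k=\lfloor T-c_\rho+1\rfloor$, so $k\ge T-c_\rho$. If $k\le0$, then (3) follows from $\kappa\ge1$ and $N\ge n'$. Assume $k\ge1$.

The orbit of $x_0=(R,0)$ is $(s_t,0)$, where $s_t>0$ and

$$
s_{t+1}=\rho s_t-(\rho-\sigma)\varsigma(s_t)\ge\rho s_t-2 .
$$

Hence $s_t\ge\rho^tR-2/(1-\rho)$. Since $\rho^kR\ge4/(1-\rho)$, we obtain

$$
s_t\ge\rho^tR/2\ge2\qquad(0\le t\le k). \tag{5}
$$

*Case $n\ge2$.* The hypotheses of Lemma 1 hold with $w_0=1$ and

$$
w_{t+1}/w_t=\rho-(\rho-\lambda)\varsigma(s_t)/s_t\in[\lambda,\rho].
$$

This ratio is at least $s_{t+1}/s_t$, so $w_k\ge s_k/R\ge\rho^k/2$. The sequence $w_t\lambda^{-t}$ is nondecreasing, so $\omega\ge\frac12(\rho/\lambda)^k$. Lemma 1 now gives (3).

*Case $n=1$.* Put $V=\phi'(R)$, so that $A^tV=(f_\lambda^t)'(R)\,\phi'(s_t)$. Then $|A^tV|\le\kappa\rho^t$ for all $t$, and $|A^kV|\ge\rho^k$ by (5). Moreover $|A^tV|=O(\sigma^t)$, so $V\in\mathcal E$ as in (4). Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $A$ on $\mathcal E$, with multiplicity. Newton interpolation and the Cayley–Hamilton theorem give

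$$
A^kV=\sum_{j<d}\beta_j\prod_{i=1}^j(A-\mu_iI)V,
$$

where $\beta_j$ is the divided difference of $z^k$ at $\mu_1,\dots,\mu_{j+1}$. This is the sum of all monomials of degree $k-j$ in those numbers, and is zero if $j>k$. Therefore

$$
|\beta_j|\le\binom kj\sigma^{k-j}\le\frac{\lambda^k}{(\lambda-\sigma)^j}.
$$

Expanding the product bounds the vector that multiplies $\beta_j$ by $\kappa(\rho+\sigma)^j$. Hence

$$
\rho^k\le\kappa\lambda^k\sum_{j<N}\Big(\frac{3\rho}{\lambda-\sigma}\Big)^j\le\frac32\,\kappa\lambda^k\Big(\frac{3\rho}{\lambda-\sigma}\Big)^{N-1},
$$

which implies (3). ∎

**Remark 1.** Comparisons of decay rates such as (4) also underlie the uniqueness results in [7]. The polynomial growth estimate is the Bernstein–Walsh inequality for a disc. The scalar case follows the idea of Turán's power sum method [16].

### B. Consequences

*Proof of the lower bound in Theorem 1.* Since $N\ge n$, we may assume $\Delta>0$. Then $\kappa=e^{\ell-\Delta}$ and $\Delta<\ell=T\log b$. Choose $\lambda=\sigma e^{\Delta/(2T)}\in(\sigma,\rho)$. We have $(\rho/\lambda)^T=e^{\ell-\Delta/2}$ and $\lambda-\sigma\ge\sigma\Delta/(2T)$. Taking logarithms in (3) gives

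$$
\frac\Delta2\le\log6+c_\rho\log b+\frac N{n'}\log\frac{6bT}\Delta\le C\,\frac Nn\log\frac{e\ell}\Delta .
$$

Thus $N\ge cn\Psi$. Together with $N\ge n$, this proves the bound. ∎

That proof chooses the system after $R$ and $\kappa$. The next statements hold for a fixed system.

**Corollary 1.**

1. For $\sigma<\lambda<\rho$, no pair $(\phi,A)$ satisfies K1 and K2 for $f_\lambda$ on all of $\mathbb R^n$ with finite $N$ and $\kappa$.
2. For each $\theta\in(0,1)$ there are $\lambda$ and $c_\theta>0$, depending only on $\theta,\sigma,\rho$, such that $N(f_\lambda,R,R^{\theta\gamma})\ge c_\theta\,n\log R$ for all $n\ge1$ and $R>1$.

*Proof.* For the first claim, let $R\to\infty$ in (3). For the second, fix $\lambda>\sigma$ with $\rho/\lambda>b^\theta$ and take logarithms in (3). The additive constant is absorbed using $N/n'\ge1$. ∎

**Remark 2.** The locally stationary limit $\lim_{t\to\infty}F^{-t}f_\lambda^t$ is a smooth global linearization with $N=n$. What fails globally is the uniform boundedness required in condition D2 of [1].

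## IV. Models Attaining the Bound

### A. Realization of the Koopman Operator

It suffices to find a small invariant function space that contains the components of one well-conditioned map.

**Lemma 2.** Let $f\in\mathcal F_n$, and let $\mathcal V$ be a finite-dimensional space of real $C^1$ functions on $B_R$, closed under composition with $f$. Suppose that $G$ has its components in $\mathcal V$, that $G(0)=0$, and that $a|v|\le|DG(x)v|\le a'|v|$ on $B_R$ with $a>0$. Then $f$ has a stable Koopman embedding on $B_R$ of dimension at most $\dim\mathcal V$ and distortion at most $a'/(a\sqrt{1-\rho})$.

*Proof.* Define a map into the Hilbert space of square-summable sequences by

$$
\phi(x)=a^{-1}\big(\rho^{-j/2}G(f^j(x))\big)_{j\ge0}.
$$

Its $j$-th block vanishes at $0$ and has derivative of norm at most $(a'/a)\rho^{j/2}$. So $\phi$ is $C^1$ and satisfies the stated upper bound. The block $j=0$ gives the lower bound.

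The sequence $\phi(x)$ depends linearly on the functional "evaluation at $x$" on $\mathcal V$. Hence the span of $\phi(B_R)$ has dimension at most $\dim\mathcal V$. Let $A$ be $\sqrt\rho$ times the backward shift. Then $\phi\circ f=A\phi$, so this span is $A$-invariant, and $\|A\|\le\sqrt\rho$. An orthonormal basis of the span gives the embedding. ∎

### B. Delay Observables

Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B_{1/2}$, is supported in the interior of $B_1$, and has $|\nabla\chi|\le3$. Products with $\chi$ are extended by zero. The first construction uses delay coordinates, a standard choice of observables [14].

**Proposition 1.** Every $f\in\mathcal F_n$ satisfies $N(f,R,\kappa_0)\le n(T+1+c_\rho)$.

*Proof.* Let $G(x)=x+\chi(x)(h(x)-x)$. By A2, $\|DG-I\|\le\frac18+\frac38=\frac12$. For $k=\lceil\log(2R)/\log(1/\rho)\rceil$ we have $f^k(B_R)\subset B_{1/2}$, so $G\circ f^{k+1}=F\,G\circ f^k$ on $B_R$. The components of $G,G\circ f,\dots,G\circ f^k$ therefore span an invariant space. Apply Lemma 2 and note that $k\le T+c_\rho$. ∎

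If no common lower bound on the Jacobians is imposed, this construction is optimal up to the factor $n/n'$ in the leading term, however much distortion is allowed.

**Corollary 2.** For all $R>1$ and $\kappa\ge\kappa_0$,

$$
n'(T+1-c_\rho)\le\sup_{0<\sigma<\rho}N_n(R,\kappa)\le n(T+1+c_\rho).
$$

*Proof.* The upper bound is Proposition 1. For $\lambda=2\sigma<\rho$, inequality (3) reads

$$
(N/n'-1)\log(3\rho/\sigma)\ge(T-c_\rho)\log(\rho/(2\sigma))-\log(6\kappa).
$$

Divide by $\log(3\rho/\sigma)$ and let $\sigma\to0$. ∎

### C. Filtered Observables

For $\kappa$ close to $R^\gamma$, delay coordinates use too many dimensions. We replace them with weighted sums along orbits, of the kind used in Kazantzis–Kravaris–Luenberger observers [15] and in [1].

Fix $f\in\mathcal F_n$. Let $\tau$ be the least integer with $\rho^\tau R<\sigma/4$, so $T<\tau\le T+C$. Put $\Omega=\{x:\sigma/4\le|x|\le1/\sigma\}$, and let $q$ be the least integer with $\rho^q<\sigma^2/4$. For any $r\ge1$, the visits of an orbit to $r\Omega$ lie within $q$ consecutive times. An orbit starting in $B_R$ makes no visit at times $j\ge\tau$. By A1,

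$$
\|\sigma^{-j}Df^j\|\le b^{\max\{j,0\}}\quad(j\in\mathbb Z),\qquad |\sigma^{-j}Df^j\,v|\ge|v|\quad(j\ge0). \tag{6}
$$

Let $u$ be a $C^1$ map supported in $r\Omega$, and let $\alpha=(\alpha_t)_{t\ge0}$ be an exponentially decaying sequence of scalars or matrices. On $B_R$ define

$$
S[\alpha,u]=\sum_{t\ge0}\alpha_t\,\sigma^{t-\tau}\,u\circ f^{\tau-t}.
$$

Every term vanishes at $0$, so by (6) the series converges in $C^1(B_R)$. At each point, at most $q$ terms have a nonzero derivative. Consequently

$$
\|DS[\alpha,u]\|\le q\,\sup\|Du\|\ \sup_{t\ge0}\|\alpha_t\|\,b^{\max\{\tau-t,0\}}. \tag{7}
$$

Since $u\circ f^{\tau+1}=0$ on $B_R$, we also have

$$
S[\alpha,u]\circ f=\sigma\,S[(\alpha_{t+1})_{t\ge0},u]. \tag{8}
$$

A shift-invariant space of sequences thus produces an invariant space of observables.

Let $\tilde F=F/\sigma$, so $\|\tilde F\|\le b$ and $\|\tilde F^{-1}\|\le1$. We need a decaying sequence of low order that approximates $\tilde F^{t-\tau}$ for small $t$. As $F$ may be far from normal, we use a linear-quadratic regulator to keep the constants independent of $n$.

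**Lemma 3.** There is $c_1>0$, depending only on $\sigma,\rho$, with the following property. For each integer $1\le L\le c_1\tau$ there are exponentially decaying sequences $H_t\in\mathbb R^{n\times n}$ and $a_t\ge0$ such that, with $\delta=\tau^{3/2}(CL/\tau)^{L/2}$:

1. $\|H_t-\tilde F^{t-\tau}\|\le\delta b^t$ and $a_t\le\delta b^t$ for $0\le t\le\tau$.
2. $\|H_t\|\le Cb^{\tau/2}$ and $a_t\le Cb^{\tau/2}$ for all $t$.
3. $a_t\ge1$ for $\tau/2\le t\le\tau$, and $a_t\ge\|H_t\|$ for $t\ge\tau$.
4. The rows of $(H_t)$ lie in a shift-invariant space of dimension at most $nL$, and $(a_t)$ lies in one of dimension at most $L+1$. Both spaces consist of exponentially decaying sequences.

*Proof.* Put $\eta=\sqrt{L/\tau}$ and $m=\sqrt{\tau+1+b^2}$. Choose $c_1$ so that $\eta<1/4$, $e^\eta\le b$ and $2^L\le b^{\tau/4}$. Note that $e^{-\eta\tau}=e^{-L/\eta}\le\eta^L$.

Consider the system $\xi_{t+1}=\tilde F\xi_t+v_t$ with cost

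$$
\sum_{t\ge0}e^{-2\eta t}\big(|\xi_t|^2+e^{2\eta\tau}|v_t|^2\big).
$$

After multiplying $\xi_t$ and $v_t$ by $e^{-\eta t}$, this is a time-invariant, controllable problem with positive definite weights. For such a problem, a single linear feedback $v_t=K\xi_t$ is optimal from every initial state [18].

Take $\xi_0=\tilde F^{-\tau}w$ with $|w|=1$. The input that vanishes except for $v_\tau=-\tilde Fw$ has cost at most $m^2$. Each term of the optimal cost is therefore at most $m^2$. For $X_t=(\tilde F+K)^t\tilde F^{-\tau}$ this gives

$$
\|X_t\|\le me^{\eta t},\qquad\|X_{t+1}-\tilde FX_t\|\le me^{\eta(t-\tau)}.
$$

By variation of constants,

$$
\|X_t-\tilde F^{t-\tau}\|\le\sum_{j<t}b^{t-1-j}me^{\eta(j-\tau)}\le m\tau\eta^Lb^t\qquad(t\le\tau). \tag{9}
$$

Next define

$$
p_t=\sum_{j<L}\binom tj(4\eta)^j(1-4\eta)^{t-j}.
$$

This is $(1-4\eta)^t$ times a polynomial in $t$ of degree less than $L$. It is also $\Pr(U<L)$ for a binomial variable $U$ with parameters $t$ and $4\eta$. Apply Markov's inequality to $2^{-U}$ and to $z^U$, where $z=1+(b-1)/(4\eta)$. This gives

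$$
p_t\le2^Le^{-2\eta t},\qquad1-p_t\le\Big(\frac{4\eta}{b-1}\Big)^Lb^t. \tag{10}
$$

With $M=2^Lm$, set

$$
H_t=p_tX_t,\qquad a_t=2M(1-p_t)e^{1-t/\tau}.
$$

Property 1 follows from (9), (10) and $\|\tilde F^{t-\tau}\|\le1$ for $t\le\tau$. We have $\|H_t\|\le Me^{-\eta t}$, $a_t\le2eM$ and $M\le Cb^{\tau/2}$, which gives property 2. For $t\ge\tau/2$, (10) gives $p_t\le(2\eta)^L\le1/2$, hence $a_t\ge Me^{1-t/\tau}$. Since $M\ge1$ and $\eta\ge1/\tau$, property 3 follows.

For property 4, the first space is spanned by $t^j(1-4\eta)^t\xi^\top X_t$ with $j<L$ and $\xi\in\mathbb R^n$. The second is spanned by $e^{-t/\tau}$ and $t^j(1-4\eta)^te^{-t/\tau}$ with $j<L$. ∎

### D. Overall Koopman Model

**Proposition 2.** For each integer $1\le L\le c_1\tau$, every $f\in\mathcal F_n$ has a stable Koopman embedding on $B_R$ of dimension at most $7qnL$ and distortion at most

$$
C\big(b^{\tau/2}+\tau^{3/2}(CL/\tau)^{L/2}\,b^\tau\big). \tag{11}
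$$

*Proof.* We construct a map $G=(G_1,G_2,G_3)$ to which Lemma 2 applies.

*Observables.* Let $\psi=\chi h$ and $u_1=F^{-1}\psi\circ f-\psi$. The map $u_1$ vanishes on $B_{1/2}$ and outside $B_{1/\sigma}$. By telescoping,

$$
\bar h:=F^{-\tau-1}\psi\circ f^{\tau+1}=\psi+S[(\tilde F^{t-\tau}\mathbf 1_{t\le\tau}),u_1]. \tag{12}
$$

Since $f^{\tau+1}(B_R)\subset B_{1/2}$, we have $\bar h\circ f=F\bar h$ on $B_R$.

Choose a smooth radial function $\zeta:\mathbb R^n\to[0,1]$, supported in $\Omega$, equal to $1$ on $\{\sigma/2\le|x|\le1/2\}$, and with $|\nabla\zeta|\le C$. Put

$$
r=\rho^{-\lfloor\tau/2\rfloor},\qquad u_2(x)=\zeta(x)x,\qquad u_3(x)=\zeta(x/r)x,\qquad u=(u_1,u_2).
$$

The derivatives of $\psi$, $u$ and $u_3$ have norm at most $C$. Define

$$
\begin{aligned}
G_1&=\bar h-S[H,u_1],\\
G_2&=\big(S[(a_t\mathbf 1_{t\equiv i\bmod q}),u]\big)_{0\le i<q},\\
G_3&=\big(S[(e^{1-t/\tau}\mathbf 1_{t\equiv i\bmod q}),u_3]\big)_{0\le i<q}.
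\end{aligned}
$$

All three vanish at $0$. At any point, each residue class contains at most one term with a nonzero derivative. Thus

$$
|DG_2(x)v|^2=\sum_{t\ge0}a_t^2\,\big|\sigma^{t-\tau}D(u\circ f^{\tau-t})(x)v\big|^2. \tag{13}
$$

The same identity holds for $G_3$, with $e^{1-t/\tau}$ and $u_3$ in place of $a_t$ and $u$.

*Dimension.* The products of a shift-invariant space with the $q$-periodic sequences span a shift-invariant space of at most $q$ times the dimension. By (8) and property 4, the components of $G$ lie in an invariant space of dimension at most

$$
n+nL+2nq(L+1)+nq\le7qnL .
$$

*Upper bound on $DG$.* By (7), (12) and properties 1 and 2,

$$
\|DG_1\|+\|DG_2\|\le C(b^{\tau/2}+\delta b^\tau).
$$

Suppose that $x\in B_R$, $j\ge0$ and $f^j(x)\in r\Omega$. Then $\rho^jR\ge r\sigma/4>r\rho^\tau R$, so $j<\lceil\tau/2\rceil$. By (6), $\|DG_3\|\le Cb^{\tau/2}$.

*Lower bound on $DG$.* Let $x\in B_R$. There are three cases.

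If $|x|\le1/2$, then $D(u_1\circ f^j)(x)=0$ for $j\ge0$. Hence

$$
DG_1(x)v=Dh(x)v-\sum_{t>\tau}H_t\,\sigma^{t-\tau}D(u_1\circ f^{\tau-t})(x)v .
$$

The sum has at most $q$ nonzero terms. Property 3, (13) and the Cauchy–Schwarz inequality give

$$
\tfrac78|v|\le|DG_1(x)v|+\sqrt q\,|DG_2(x)v| .
$$

If $1/2<|x|\le r/2$, let $j$ be the first time with $|f^j(x)|\le1/2$. Then $j\le\tau/2$ and $|f^j(x)|>\sigma/2$, so $Du_2(f^j(x))=I$. The term $t=\tau-j$ in (13), together with property 3 and (6), gives $|DG_2(x)v|\ge|v|$.

If $|x|>r/2$, let $j\le\tau$ be the first time with $|f^j(x)|\le r/2$. Then $Du_3(f^j(x))=I$, and the same argument gives $|DG_3(x)v|\ge|v|$.

Thus $|DG(x)v|\ge c|v|$ on $B_R$, and Lemma 2 gives (11). ∎

*Proof of the upper bound in Theorem 1.* Put $\Delta'=\max\{\Delta,\log\ell,1\}$ and $\Lambda=\ell/\Delta'$. Let $\Lambda_0\ge4$ be a sufficiently large constant depending only on $\sigma,\rho$.

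Suppose first that $\Lambda\le\Lambda_0$. If $\Delta'=\Delta$, then $\Psi\ge c\ell$. Otherwise $\ell\le C$. In both cases $1+T\le C(1+\Psi)$, and Proposition 1 suffices.

Now suppose that $\Lambda>\Lambda_0$, so $\ell>\Lambda_0$ and $\Delta\le\ell/4$. Take $L=\lceil20\Delta'/\log\Lambda\rceil$. Since $\log\Lambda\le\log\ell\le\Delta'$ and $\tau>\ell/\log b$,

$$
L\le\frac{21\Delta'}{\log\Lambda},\qquad\frac L\tau\le\frac{21\log b}{\Lambda\log\Lambda}.
$$

For large $\Lambda_0$ we therefore have $L\le c_1\tau$, and $CL/\tau\le\Lambda^{-1/2}$ with the constant in (11). It follows that

$$
(CL/\tau)^{L/2}\le\Lambda^{-L/4}\le e^{-5\Delta'}\le e^{-\Delta}\ell^{-4}.
$$

Also $b^\tau\le Ce^\ell$ and $\tau\le C\ell$. For large $\Lambda_0$, the distortion (11) is thus at most

$$
Ce^{\ell/2}+C\ell^{-5/2}e^{\ell-\Delta}\le e^{\ell-\Delta}\le\kappa .
$$

If $\Delta'=\Delta$, then $L\le42\Psi$. Otherwise $\Delta'=\log\ell$ and $L\le42$. Proposition 2 gives the upper bound in (1). ∎

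## V. Models with Simulation Error

A learned model satisfies K1 only approximately, and its observables may be nondifferentiable, as with ReLU networks. Call $(\phi,A)$ a *$(\kappa,\varepsilon)$-model* on $B_R$ if

$$
|x-x'|\le|\phi(x)-\phi(x')|\le\kappa|x-x'|,\qquad|\phi(f^t(x))-A^t\phi(x)|\le\varepsilon
$$

for all $x,x'\in B_R$ and $t\ge0$. The second condition is a uniform version of the simulation error minimized in [1]. The first prevents that error from being reduced by rescaling $\phi$.

**Theorem 3.** Let $n\ge1$, $R>1$ and $1/R\le\varepsilon\le R$. There is a smooth $f\in\mathcal F_n$ for which every $(\kappa,\varepsilon)$-model on $B_R$ has

$$
N\ge c\,n\Big(1+\frac{\log(R/\varepsilon)}{\log(2\kappa)}\Big).
$$

Conversely, every $f\in\mathcal F_n$ has a $((1-\rho)^{-1/2},\varepsilon)$-model with $\|A\|<1$ and $N\le Cn(1+\log(R/\varepsilon))$.

*Proof.* As in the theory of nonlinear widths [17], we use the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^N$ has a zero if $N<k$. Applied to $\phi(x)-\phi(-x)$, it gives $N\ge n$.

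Let $r=\sqrt{R\varepsilon}\ge1$ and $f(x)=rf_\sigma(x/r)$, with $f_\sigma$ from (2). Put

$$
Q=R/r=r/\varepsilon,\qquad\nu=\sqrt{\sigma\rho},\qquad C_0=3/(1-\rho).
$$

If $Q<C_0$, the bound $N\ge n$ suffices. Assume $Q\ge C_0$.

For a unit vector $w$ we have $f^t(rw)=rs_tw$ for all $t\in\mathbb Z$, with $s_t$ independent of $w$. For $t\ge0$, $s_t=\sigma^t$. For $t\le0$, the inequality $s_{t+1}\ge\rho s_t-2$ gives $s_t\le C_0\rho^t$. Whenever $s_t\le Q$, define the odd map

$$
g_t(w)=\frac{\phi(rs_tw)-\phi(-rs_tw)}{2r\nu^t}.
$$

For $i,j\ge0$, the model conditions imply

$$
|g_0|\ge1,\qquad|g_t|\le\kappa C_0b^{-|t|/2},\qquad|(A/\nu)^ig_{-j}-g_{i-j}|\le\nu^{-i}/Q. \tag{14}
$$

Let $m$ be the least positive integer with $\kappa C_0b^{-m/2}\le1/5$. Then $m\le C\log(2\kappa)$, and $|g_{km}|\le5^{-|k|}$ for $k\ne0$. Let $J\ge0$ be the largest integer with $C_0(2/\nu)^{Jm}\le Q$. The maps $g_t$ are then defined for $t\ge-Jm$. On the unit sphere of $(\mathbb R^n)^{J+1}$ consider

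$$
\Gamma(v_0,\dots,v_J)=\sum_{j=0}^J|v_j|\,g_{-jm}(v_j/|v_j|),
$$

where terms with $v_j=0$ are zero. This map is continuous and odd. At a given point, choose $i$ with $|v_i|$ maximal. By (14),

$$
|(A/\nu)^{im}\Gamma|\ge|v_i|\Big(1-2\sum_{k\ge1}5^{-k}-\frac{(J+1)\nu^{-Jm}}Q\Big)\ge|v_i|\Big(1-\frac12-\frac13\Big)>0 .
$$

So $\Gamma$ has no zero, and $N\ge n(J+1)$. Maximality of $J$ gives $\log Q\le C(J+1)m$, which proves the lower bound.

For the converse, take $\phi(x)=(\rho^{-j/2}f^j(x))_{0\le j<k}$, and let $A$ be $\sqrt\rho$ times the truncated backward block shift. The distortion is at most $(1-\rho)^{-1/2}$. The error at time $t$ consists of the blocks with $j+t\ge k$, so its square is at most $R^2\rho^k/(1-\rho)$. This is at most $\varepsilon^2$ for some $1\le k\le C(1+\log(R/\varepsilon))$. ∎

**Remark 3.** This lower bound survives perturbations of the system. Suppose that $\tilde f:B_R\to B_R$ satisfies $|\tilde f-f|\le(1-\rho)\varepsilon/(2\kappa)$. Orbits of $f$ and $\tilde f$ with the same initial state stay within $\varepsilon/(2\kappa)$ of each other. Every $(\kappa,\varepsilon/2)$-model of $\tilde f$ is therefore a $(\kappa,\varepsilon)$-model of $f$.

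## VI. Continuous-time Case

For $n\ge2$ consider

$$
\dot x=f_c(x):=-x-\operatorname{sat}(x)-(\operatorname{sat}(s),0).
$$

The Jacobian is symmetric with spectrum in $[-3,-1]$, so the system is globally contracting in the Euclidean metric.

**Theorem 4.** Let $R>1$. If a $C^1$ map $\phi:B_R\to\mathbb R^N$ satisfies K2 and $D\phi\,f_c=A\phi$ for some matrix $A$, then

$$
\kappa\ge\frac R4\,13^{-N/(n-1)}.
$$

*Proof.* The time-one map $g$ satisfies $\phi\circ g=e^A\phi$ and equals $(e^{-3}s,e^{-2}y)$ on $B_1$. Along the orbit of $(R,0)$ we have $\dot s=-s-2\varsigma(s)$, so $s(t)\ge Re^{-t}-4$. The multiplier $w(t)$ of displacements in $y$ satisfies

$$
\dot w/w=-1-\varsigma(s)/s\in[-2,-1],\qquad\dot w/w\ge\dot s/s .
$$

Thus $s(t)/R\le w(t)\le e^{-t}$, and $e^{2t}w(t)$ is nondecreasing. Its final value $\omega$ is at least $R/16$: for $R\ge8$ evaluate at $e^t=R/8$, and otherwise use $\omega\ge1$.

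Apply Lemma 1 with $(\sigma,\lambda,\rho)=(e^{-3},e^{-2},e^{-1})$. Here $(\lambda-\sigma)/(3\rho)>1/13$, so $\kappa\ge\frac{13}{48}R\cdot13^{-N/(n-1)}$. ∎

Consequently, the converse in [3, Theorem 2] has no finite-dimensional version on all of $\mathbb R^n$ with a uniformly bounded metric.

## VII. Conclusion

For uniformly invertible Euclidean contractions, we have determined up to constants the worst-case dimension of a stable $C^1$ Koopman embedding at every distortion $\kappa\ge\kappa_0$. A bounded condition number costs order $n\log R$ observables, and delay coordinates attain this order. With $o(n\log R)$ observables, the worst-case distortion is at least $R^{\gamma-o(1)}$. We have not determined the leading constants for fixed $\sigma$, the sharp dependence on $\kappa$ in Theorem 3, or a matching upper bound in continuous time.
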